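\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Run}{\textup{\textsc{Run}}}
\newcommand{\rt}{\mathrm{root}}

\title{Guess far, verify near: When imperfect denoisers\\ can sample Markov chains in parallel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bisection lets a masked diffusion model sample a length-$L$ Markov chain in about $\log_2L$ rounds, provided its long-range predictions are exact. We determine how inaccurate they may be when the sampler can also query the one-step transition kernel and make many queries per round. Call a denoiser \emph{$\kappa$-covering} if it never underestimates a conditional probability by more than a factor $\kappa$. For any first-order chain on a finite state space and any such denoiser, we give a sampler that is exact, takes at most $\lceil\log_2L\rceil+6$ rounds in expectation, and makes $L^{O(1+\log\kappa)}$ queries per round. Our main theorem shows that this exponent has the right order in the worst case. Fix $\eta\in(0,1)$ and let $\kappa$ and $L$ be large enough. There are random walks on layered directed graphs, with a $\kappa$-covering denoiser, on which finding a valid walk with probability $1/2$ in $L^{1-\eta}$ expected rounds takes $L^{\Omega_\eta(\log\kappa)}$ queries per round. This holds for every algorithm, including those that remask, search or verify. With polynomially many queries per round there is thus a threshold: bounded $\kappa$ allows logarithmic depth, while any $\kappa\to\infty$ forces worst-case depth $L^{1-o(1)}$.
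\end{abstract}

\section{Introduction}

A masked diffusion model (MDM) predicts any masked token from any set of revealed ones, so a sampler can fill many positions at once. Bansal, Cho, Kumar, Sanghavi and Sarkar \cite{BCKSS} study this freedom on random walks on a hidden graph. Their \emph{bisection} sampler reveals the midpoint of every masked interval in each round. If the denoiser is exact, it samples a first-order walk of length $L$ exactly in $O(\log L)$ rounds.

Learned denoisers are not exact. Let $\nu$ be the law of the walk, $p_i$ the prediction for position $i$, and $U(i)$ the context used for that prediction. The error decomposition of \cite{BH} shows that the output law $q$ of bisection satisfies
\begin{equation}\label{eq:sum}
\KL(\nu\,\|\,q)=\sum_{i=1}^L\E\,\KL\big(\nu(X_i\mid X_{U(i)})\,\big\|\,p_i(\cdot\mid X_{U(i)})\big).
\end{equation}
Bisection has removed the dependence error, but $L$ prediction errors remain and they add up. Suppose the walk repeats one fair bit and the denoiser always answers $(\frac12,\frac12)$. No prediction is too low by more than a factor of two, yet the output is a valid walk with probability $2^{1-L}$. Prediction error also matters in trained models. On the graph of average degree $7$ in \cite[Table 2]{BCKSS}, bisection produces valid walks at rate $0.777$, against $1.000$ for one-at-a-time lowest-entropy decoding. That paper leaves error propagation and verifier-guided correction as future directions.

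Predicting one step of a walk requires only the adjacent edges, whereas predicting a distant midpoint requires a high power of the kernel. This suggests the following question.

\emph{If only the one-step predictions can be trusted, how good must the long-range predictions be for a sampler to keep the accuracy of sequential decoding at the speed of bisection?}

We answer it in the parallel query model of \cite{AGR}, where a round consists of a batch of simultaneous queries. We measure the denoiser by the largest factor $\kappa$ by which it underestimates a conditional probability.

\paragraph{Contributions.} All three results assume query access to the one-step kernel of a first-order chain and to a $\kappa$-covering denoiser.

\textbf{1. A lower bound for every correction scheme.}
For fixed $\eta\in(0,1)$ and large enough $\kappa$ and $L$, finishing in $L^{1-\eta}$ rounds requires batches of size $L^{\Omega_\eta(\log\kappa)}$ in the worst case, even to output one valid walk (Theorem~\ref{thm:lower}). The hard instances are simple random walks on layered directed acyclic graphs (DAGs), which bisection with exact marginals would sample in $O(\log L)$ calls. This is the main technical result.

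\textbf{2. A lossless sampler of logarithmic depth.}
\emph{Verified bisection} outputs exactly the law of the sequential sampler. It takes at most $\lceil\log_2L\rceil+6$ expected rounds, with batches of size $16\kappa^2L^{6+\log_2\kappa}$, whatever the number of states (Theorem~\ref{thm:upper}). The sum in \eqref{eq:sum} may be linear in $L$. Only the worst single prediction enters the cost.

\textbf{3. A threshold at constant-factor accuracy.}
With polynomial batches, bounded $\kappa$ gives logarithmic depth, and $\kappa\to\infty$ rules out every polynomial speedup in the worst case (Corollary~\ref{cor:threshold}). Up to a constant in the exponent, the batch needed for any fixed polynomial speedup already suffices for logarithmic depth.

The closest earlier result on the algorithmic side is the parallel-in-time particle smoother of Corenflos, Chopin and S\"arkk\"a \cite{CCS}. It has logarithmic depth and a similar exponent. However, it proposes each position separately and needs the one-step kernel to be within a bounded factor of these proposals, which fails on large sparse graphs. Our sampler combines AND/OR importance sampling \cite{GD} with speculative rejection sampling \cite{ABC}. We know of no earlier lower bound for this problem. Appendix~\ref{app:related} discusses related work further.

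\section{Preliminaries on walks and imperfect denoisers}

Logarithms are in base two. Let $V$ be a finite set and $x_0$ a fixed start symbol. A \emph{walk law} on $V^L$ has the form
\[
\nu(x_{1:L})=\prod_{t=1}^LP_t(x_{t-1},x_t)
\]
for transition kernels $P_t$. We write $P_{a,b}=P_{a+1}\cdots P_b$. A sequence is \emph{coherent} if it has positive probability under $\nu$.

A sampler knows $V$, $L$ and $\kappa$, and learns about $\nu$ through two kinds of query.
\begin{itemize}
\item A \emph{step query} $(t,x)$ returns the row $P_t(x,\cdot)$.
\item A \emph{denoiser query} $x_U$, where $U\subseteq[L]$, returns a distribution $p_i(\cdot\mid x_U)$ for every $i\notin U$.
\end{itemize}
In each \emph{round} the sampler makes at most $W$ queries, chosen from its earlier answers and its own randomness. We call $W$ the \emph{batch size}. Computation between rounds is free, and no token is ever committed, so remasking and backtracking are included. Sequential sampling takes $L$ rounds with $W=1$.

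The kernels may come from a separate autoregressive model. They may also be the MDM's own next-token predictions, $P_t(x,\cdot)=p_t(\cdot\mid X_{t-1}=x)$. In either case $\nu$ is the law that sequential decoding would produce. We replace the assumption of perfect conditionals by the following one.

\begin{assumption}[$\kappa$-covering]\label{ass}
For some $\kappa\ge1$, every context $x_U$ of positive probability satisfies
\[
\nu(X_i=v\mid X_U=x_U)\le\kappa\,p_i(v\mid x_U)\qquad\text{for all } i\notin U,\ v\in V.
\]
\end{assumption}

A covering denoiser may put a fraction $1-1/\kappa$ of every prediction on impossible states, and it may answer arbitrarily on impossible contexts. Our sampler uses the assumption only for contexts with at most two revealed positions. Our hard instances satisfy it for all contexts.

Reading every row of every kernel takes one round and at most $L|V|$ queries. The problem is therefore of interest for large state spaces, such as the set of all $k$-token windows of an order-$k$ walk.

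\section{Limits of correction via graph structure}\label{sec:lower}

A hard graph must meet two requirements. It must hide information at every distance scale, since otherwise a sampler could repair the few bad scales by brute force. Yet each single prediction may lose only a factor $\kappa$, however many scales it spans. We meet both with a recursive gadget in which each scale is hidden by fresh randomness from the next smaller one.

\subsection{The nested Feistel DAG}

Fix an even integer $c\ge4$ and integers $m\ge c$ and $h\ge1$. Put $n=9m^4$. Secrets and registers take values in $\Z_n$.

\begin{definition}[Secret tree]\label{def:tree}
Take a rooted tree with all leaves at depth $h$, in which every internal node $I$ has
\begin{itemize}
\item \emph{entry} children $(I,\mathrm{in},u,v)$ and \emph{exit} children $(I,\mathrm{out},u,v)$, for $u,v\in\Z_n$;
\item \emph{link} children $(I,i,z)$, for $i\in[c]$ and $z\in\Z_n$.
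\end{itemize}
Every node $I$ carries a secret $s_I$, drawn from the root downward. The root secret is uniform. The link and entry children of $I$ receive fresh independent uniform secrets. The link secrets form the \emph{table} $f^I$, where $f^I_i(z)=s_{(I,i,z)}$. For each $(z_0,z_1)\in\Z_n^2$, set
\begin{equation}\label{eq:feistel}
z_{i+1}=z_{i-1}+f^I_i(z_i),\qquad i=1,\dots,c.
\end{equation}
The $c$ links $(I,i,z_i)$ form a \emph{route}, and the children $(I,\mathrm{in},z_0,z_1)$ and $(I,\mathrm{out},z_c,z_{c+1})$ are \emph{partners}. The map $(z_0,z_1)\mapsto(z_c,z_{c+1})$ is a bijection, so partners form a perfect matching. Each exit secret is set so that the secrets of two partners sum to $s_I$.
\end{definition}

\begin{definition}[Nested Feistel walk]\label{def:walk}
A state consists of a register $y$ of level $0$ and a \emph{scratch pair} $(u_j,v_j)$ of level $j$ for each $j\in[h]$. Thus $V=\Z_n^{2h+1}$. The procedure $\Run(I,w)$ acts on a \emph{target} register $w$. If $I$ is a leaf, it adds $s_I$ to $w$. If $I$ is an internal node of depth $j-1$, it is a \emph{level-$j$ call} and does the following.
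\begin{enumerate}
\item $\Run\big((I,\mathrm{in},u_j,v_j),w\big)$.
\item For $i=1,\dots,c$: if $i$ is odd, $\Run\big((I,i,v_j),u_j\big)$; if $i$ is even, $\Run\big((I,i,u_j),v_j\big)$.
\item $\Run\big((I,\mathrm{out},u_j,v_j),w\big)$.
\item \emph{Refresh} $u_j$ and $v_j$, that is, redraw them uniformly.
\end{enumerate}
Let $L>(c+2)^h$. The walk draws $X_1$ uniformly and executes $\Run(\rt,y)$. One step consists of one leaf addition and the refreshes that immediately follow it. After $(c+2)^h$ steps the state is copied until time $L$.
\end{definition}

Each step is uniform over its possible outcomes, so this is a simple random walk on a DAG with $L$ layers. Let $\mu$ be the walk law obtained by refreshing the target in place of every leaf addition. Our denoiser returns the conditionals of $\mu$, and returns uniform distributions on contexts that are impossible under $\mu$. It does not depend on the secrets.

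\begin{lemma}[The denoiser covers the walk]\label{lem:cover}
For every outcome of the secrets:
\begin{enumerate}
\item[(i)] the denoiser is $n^3$-covering;
\item[(ii)] each step query can be answered by reading at most one leaf secret, whose identity is determined by the query;
\item[(iii)] in every coherent sequence, register $y$ increases by $s_\rt$ from time $1$ to time $L$.
\end{enumerate}
\end{lemma}

The factor in (i) does not grow with $h$. Between two times, the true walk and $\mu$ both randomize the registers below the deepest call that spans the interval. They can disagree only on that call's target and scratch pair. The proof is in Appendix~\ref{app:cover}.

\subsection{The root secret cannot be found quickly}

\begin{lemma}[Depth of the secret tree]\label{lem:secret}
Let $\alpha=\log m/\log c$. Suppose an algorithm reads at most $W$ leaf secrets per round and stops after a possibly random number $R$ of rounds. Then
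\[
\Pr(\text{it outputs }s_\rt)\le\frac1n+\E[R]\,(4/c)^h\,W^{1/\alpha}.
\]
Probability and expectation are over the secrets and the algorithm's randomness.
\end{lemma}

To learn $s_I$, an algorithm needs a pair of partners. It can find one by following a route, but the $c$ links must then be solved in turn, because each determines the next. It can instead work on many children at once, but this multiplies its batch by a power of $n$, and the same choice recurs at every level.

The proof, in Appendix~\ref{app:secret}, turns this tradeoff into an inequality. It assigns each node a progress value in $[0,1]$. It then shows that the $\ell_\alpha$ norm of the progress made in one round contracts by a factor $4/c$ from each level to the one above.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $c\ge4$ be even, $\kappa\ge c^{24}$ and $L\ge c+3$. There is a family of simple random walks on layered DAGs, with at most $L^{\log\kappa/\log c}$ states per layer, and one denoiser that is $\kappa$-covering for all of them, with the following property. Suppose a sampler makes at most $W\ge1$ step queries per round, makes any number of denoiser queries, and outputs a coherent sequence with probability at least $1/2$ on every walk in the family. Then on some walk in the family its expected number of rounds is at least
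\[
\frac{L^{1-\log6/\log c}}{3(c+2)\,W^{24\log c/\log\kappa}}.
\]
\end{theorem}

The theorem follows from the two lemmas by a choice of parameters (Appendix~\ref{app:lower}).

\section{A verified bisection sampler}\label{sec:upper}

The sampler draws several candidates for each midpoint and expands all of them before judging any. Once every interval has length one, a single round of step queries weighs all the candidates together.

Let $L\ge2$, and set
\[
d=\lceil\log L\rceil,\qquad N=\lceil4\kappa\rceil-1,\qquad M=NL^2.
\]
Note that $3\kappa\le4\kappa-1\le N<4\kappa$.

\paragraph{The proposal tree.}
A \emph{gap} $\gamma=(a,x;b,x')$ is a pair of positions $a<b$ with a state at each. If $b-a\ge2$, we expand it as follows. Let $i=\lfloor(a+b)/2\rfloor$, and draw $z_1,\dots,z_N$ independently from $p_\gamma:=p_i(\cdot\mid X_a=x,X_b=x')$. Each $z_j$ creates the gaps $\gamma_j^-=(a,x;i,z_j)$ and $\gamma_j^+=(i,z_j;b,x')$, which are expanded independently.

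A \emph{proposal tree} $T$ draws endpoints $e_1,\dots,e_M$ independently from $p_L(\cdot\mid X_0=x_0)$ and expands each gap $\gamma_j=(0,x_0;L,e_j)$. Here revealing the start symbol means revealing nothing. Weights are computed from the bottom up. A gap of length one has $Z(\gamma)=P_b(x,x')$. For longer gaps and for the whole tree,
\begin{equation}\label{eq:weights}
Z(\gamma)=\frac1N\sum_{j=1}^N\frac{Z(\gamma_j^-)\,Z(\gamma_j^+)}{p_\gamma(z_j)},
\qquad
Z(T)=\frac1M\sum_{j=1}^M\frac{Z(\gamma_j)}{p_L(e_j\mid X_0=x_0)}.
\end{equation}
Building and weighing a tree takes $d+2$ rounds: one for the endpoints, $d$ for the midpoints, and one for the step queries.

A \emph{selection} $\sigma\in\Sigma:=[M]\times[N]^{L-1}$ chooses one endpoint, and then one midpoint in each gap that it reaches. It determines a sequence $x^\sigma$. To \emph{select by weight} is to make each choice with probability proportional to its term in \eqref{eq:weights}.

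A \emph{planted tree} is built around a true sample. Draw $X\sim\nu$ sequentially and $\sigma\in\Sigma$ uniformly. Then build a proposal tree, except that the $L$ draws chosen by $\sigma$ are set to the entries of $X$.

\begin{alg}[Verified bisection]\label{alg}\leavevmode
\begin{enumerate}
\item Build a proposal tree $T$. With probability $\min\{1,Z(T)\}$, select $\sigma$ by weight and output $x^\sigma$.
\item Otherwise, build $L$ independent planted trees in parallel. Accept each such tree $T'$ with probability $(1-1/Z(T'))_+$. Output the planted sample of the first accepted tree. If none is accepted, repeat this step.
\end{enumerate}
\end{alg}

From now on, $q(x)$ denotes the probability of $x$ under plain bisection, that is, under the construction above with $M=N=1$. Let $\rho=\E(1-Z(T))_+$ be the probability of reaching step~2.

\begin{lemma}[Exactness]\label{lem:exact}
Suppose $q(x)>0$ for every coherent $x$. Then Algorithm~\ref{alg} has output law $\nu$, and its expected number of rounds is at most $d+2+(L+d+2)(\rho+1/L)$.
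\end{lemma}

The denoiser's accuracy thus affects only the running time. The next lemma bounds $\rho$. It allows the covering condition to fail occasionally, and to refer to a data law other than $\nu$.

\begin{lemma}[Errors do not accumulate]\label{lem:accept}
Let $\nu^*$ be any walk law on $V^L$. Call $x$ \emph{covered} if each of the $L$ predictions that plain bisection makes along $x$ gives the entry of $x$ at least $1/\kappa$ times its conditional probability under $\nu^*$. Let $\delta$ be the $\nu^*$-probability of not being covered. Then
\[
\rho\le\TV(\nu,\nu^*)+\delta+\frac1{2L}.
\]
\end{lemma}

Suppose the weights of two half-gaps have second moments at most twice their squared means. Multiplying them and drawing the midpoint from the denoiser raises this ratio to $4\kappa$. Averaging $N$ candidates brings it back to $2$. So the ratio is the same at every level. Both lemmas are proved in Appendix~\ref{app:upper}, together with the following consequence.

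\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} has output law exactly $\nu$ and batch size at most $16\kappa^2L^{6+\log\kappa}$. It takes at most $\lceil\log L\rceil+6$ rounds in expectation, and at most $\lceil\log L\rceil+2$ rounds with probability at least $1-1/(2L)$.
\end{theorem}

\section{Implications for parallel decoding}\label{sec:impl}

\subsection{The threshold}

Consider samplers of batch size $W$ that output a coherent sequence with probability at least $1/2$ on every instance satisfying Assumption~\ref{ass}, over all finite state spaces. This includes every sampler with total variation error at most $1/2$. Let $R^*(L,\kappa,W)$ be the infimum of their worst-case expected numbers of rounds.

\begin{corollary}\label{cor:threshold}\leavevmode
\begin{enumerate}
\item[(i)] For every $\eta\in(0,1)$ there are $b>0$, $\kappa_0$ and $L_0$ such that, for all $\kappa\ge\kappa_0$ and $L\ge L_0$,
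\[
R^*(L,\kappa,W)\le L^{1-\eta}\quad\Longrightarrow\quad W\ge L^{b\log\kappa}.
\]
\item[(ii)] If $\kappa(L)$ is bounded, there is a $C$ with $R^*(L,\kappa(L),L^C)\le\lceil\log L\rceil+6$ for all $L\ge2$.
\item[(iii)] If $\kappa(L)\to\infty$, then $R^*(L,\kappa(L),L^C)=L^{1-o(1)}$ for every fixed $C\ge0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), choose an even $c\ge4$ with $\log6/\log c\le\eta/3$. Put $\kappa_0=c^{24}$, and take $L_0$ with $3(c+2)\le L_0^{\eta/3}$. Theorem~\ref{thm:lower} then gives $W^{24\log c/\log\kappa}\ge L^{\eta/3}$, so $b=\eta/(72\log c)$ works. Part (ii) follows from Theorem~\ref{thm:upper}. For (iii), fix $\eta$. Eventually $\kappa(L)\ge\kappa_0$ and $b\log\kappa(L)>C$, so (i) gives $R^*>L^{1-\eta}$. Sequential sampling gives $R^*\le L$.
\end{proof}

The lower bound also applies when cost is counted in forward passes. One pass of a verifier over a full sequence amounts to $L$ step queries. So for every $\eta\in(0,1)$ there is a constant $\kappa$ for which every combination of remasking and verification needs more than $L^{1-\eta}$ passes in the worst case, for all large $L$.

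\subsection{Smaller batches, bridges and higher-order walks}

\paragraph{Smaller batches.}
Under Assumption~\ref{ass}, we may run Algorithm~\ref{alg} on consecutive blocks of length $s\ge2$, using the last state of each block as the start of the next. The output is exact, the expected number of rounds is at most $\lceil L/s\rceil(\lceil\log s\rceil+6)$, and the batch size is at most $16\kappa^2s^{6+\log\kappa}$. For fixed $\kappa$, the speedup is thus polynomial in the batch size, up to the length of the walk.

\paragraph{Learned kernels.}
Suppose the data follow a walk law $\nu^*$ with kernels $P^*_t$, and the $P_t$ are learned. Whenever Lemma~\ref{lem:exact} applies, the error of the output is
\[
\KL(\nu^*\,\|\,\nu)=\sum_{t=1}^L\E_{\nu^*}\KL\big(P^*_t(X_{t-1},\cdot)\,\big\|\,P_t(X_{t-1},\cdot)\big).
\]
Unlike \eqref{eq:sum}, this contains no long-range prediction.

\paragraph{Higher-order walks.}
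Let the walk have order $k$, with $k$ dividing $L$ and $L\ge2k$. Treat each block of $k$ tokens as one state. Algorithm~\ref{alg} only samples from predictions and evaluates single entries of them, and either task takes $k$ token-level rounds. Suppose the resulting predictions of whole blocks are $\kappa$-covering. Then we obtain an exact sample in at most $k(\lceil\log(L/k)\rceil+6)$ expected rounds, with batch size at most $16\kappa^2(L/k)^{6+\log\kappa}$. A factor $\kappa_1$ per token gives only $\kappa\le\kappa_1^k$ per block.

\paragraph{Bridges.}
The cost of conditioning on endpoints does not depend on how rare they are.

\begin{corollary}\label{cor:bridge}
Let Assumption~\ref{ass} hold, let $L\ge3$ and $\varepsilon\in(0,1)$, and fix values of $(X_1,X_L)$ that have positive probability. The conditional law can be sampled within total variation $\varepsilon$ in $d+1$ rounds, with batch size $\lceil\varepsilon^{-2}\rceil LN^d$.
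\end{corollary}

\section{Conclusion and future directions}

For Markov chains with a trusted one-step kernel and polynomial batches, constant-factor covering is the boundary of parallel sampling. A bounded factor can be corrected exactly at logarithmic depth. An unbounded factor can make sampling almost fully sequential.

These are worst-case query bounds. The batch in Theorem~\ref{thm:upper} is too large for direct use, and Theorem~\ref{thm:lower} needs a large constant $\kappa$. Three questions remain open. The first is the constant in the exponent of the optimal batch size. The second is whether undirected graphs are easier, since our hard graphs are directed. The third concerns two-sided accuracy. Our hard denoiser puts mass on impossible states, and we do not know whether a two-sided bound on the probability ratio permits polylogarithmic depth with batches polynomial in both $L$ and $\kappa$.

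\appendix
\bigskip
\textbf{Appendix organization.}
\begin{itemize}
\item \textbf{Appendix~\ref{app:related}} compares the results with earlier work and credits the ideas used.
\item \textbf{Appendix~\ref{app:proofs-lower}} proves the lower bound.
\item \textbf{Appendix~\ref{app:upper}} analyzes verified bisection.
\end{itemize}

\section{Additional related work}\label{app:related}

\paragraph{Unmasking schedules.}
The bisection schedule and the graph-walk setting come from \cite{BCKSS}. Wen et al.\ \cite{WLLL} prove round lower bounds for deterministic rules that commit tokens irreversibly, including an $\Omega(\log L)$ bound for the Bernoulli walk. They and Sheriff \cite{She} also give guarantees for learned denoisers, in which prediction errors are summed over positions. Our samplers may discard tokens, and we ask when that sum can be avoided.

\paragraph{Parallel sampling from oracles.}
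With exact any-order conditionals, every distribution can be sampled in $\widetilde O(\sqrt L)$ rounds \cite{ABC}, and some need $\widetilde\Omega(L^{1/3})$ rounds with polynomial batches \cite{AGR}. Chen and Wang \cite{CW} prove a near-linear query lower bound for masked diffusion with an approximate oracle, and Kou and Wang \cite{KW} prove polynomial round lower bounds for diffusion with approximate scores. Those instances are built from random codebooks or hidden blocks. Ours is a first-order Markov chain with exact next-step probabilities, and its hardness comes entirely from the factor $\kappa$.

\paragraph{Correcting approximate predictions.}
Sinclair and Jerrum \cite{SJ} showed that backtracking turns counts accurate within a polynomial factor into almost uniform samples in polynomial time. Recent work applies this idea to language models \cite{Roh} and to MDMs \cite{JVT}. Those methods assume two-sided accuracy and take at least linearly many sequential moves. Speculative decoding \cite{LKM}, including its versions with diffusion drafts \cite{Sah,Zor}, is lossless and verifies a draft from left to right. Its speedup depends on the length of the accepted prefix. In the fair-bit example of the introduction, a single draft has an accepted prefix of constant expected length.

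\paragraph{Monte Carlo on trees.}
Bisection proposals with a Metropolis correction are classical in path-integral Monte Carlo \cite{Cep}. The estimator \eqref{eq:weights} is an AND/OR importance sampling estimator \cite{GD}, and is related to divide-and-conquer sequential Monte Carlo \cite{Lin}. For the smoother of \cite{CCS}, the error with $S$ particles is $O(L^{2+\log\Omega}/\sqrt S)$, where $\Omega$ bounds a normalized ratio of the one-step kernel to the position-wise proposal. The planted tree is the extended target of particle MCMC \cite{ADH}. Step~2 of Algorithm~\ref{alg} is residual sampling in parallel batches, as in \cite{LKM,ABC}.

\paragraph{The hard instance.}
The recursion \eqref{eq:feistel} is a Feistel network with random round functions \cite{LR}. Subroutines that add a value to one register while preserving the others come from Ben-Or and Cleve \cite{BC}. A tree of secrets that can be read only at its leaves appears in recursive Fourier sampling \cite{BV}. We use no result from these papers.

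\section{Deferred proofs from Section~\ref{sec:lower}}\label{app:proofs-lower}

\subsection{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

\paragraph{The effect of a call.}
Let $I$ have depth $j$ and let $w$ have level at most $j$. By induction from the leaves, $\Run(I,w)$ writes only to $w$ and to registers of level greater than $j$, and its net effect on $w$ is to add $s_I$. Indeed, suppose the scratch pair of the call starts at $(z_0,z_1)$. Line~2 applies \eqref{eq:feistel} and, since $c$ is even, leaves the pair at $(z_c,z_{c+1})$. Lines~1 and~3 therefore run two partners, whose secrets sum to $s_I$. Taking $I$ to be the root proves (iii).

\paragraph{A single step.}
The order of operations does not depend on the state. Hence the target of step $t$ and the levels refreshed in it depend only on $t$. Each active call names its current child using one or both of its scratch registers, and that child never writes to these registers. So the leaf used in step $t$ is determined by $t$ and the current state. This proves (ii).

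The same observation shows that the choice of leaf does not depend on the register to which its secret is added. The addition is therefore a bijection of $V$. Refreshes preserve the uniform law, so every $X_t$ is uniform under $\nu$. The same holds under $\mu$.

\paragraph{Several steps.}
For $1\le a<b\le L$, consider the steps that lead from $X_a$ to $X_b$. Let $g(a,b)$ be the number of levels refreshed by line~4 during these steps. Let $\Gamma(a,b)$ be the set of registers that are refreshed or targeted during them. When a level is refreshed, all deeper levels are refreshed in the same step. So the refreshed levels are the deepest $g(a,b)$, and for $a<i<b$,
\begin{equation}\label{eq:union}
g(a,b)=\max\{g(a,i),g(i,b)\},\qquad \Gamma(a,b)=\Gamma(a,i)\cup\Gamma(i,b).
\end{equation}
We also have
\begin{equation}\label{eq:three}
|\Gamma(a,b)|\le2g(a,b)+3.
\end{equation}
This is clear if $g(a,b)=h$ or if all the steps are copy steps. Otherwise, let $j=h-g(a,b)$. No level-$j$ call ends during these steps, so they all belong to a single level-$j$ call. They touch only its target, its scratch pair, and the $2g(a,b)$ deeper registers.

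Under $\mu$, given $X_a$, the state $X_b$ is uniform on the $n^{|\Gamma(a,b)|}$ states that agree with $X_a$ outside $\Gamma(a,b)$. We claim that under $\nu$ it is uniform on a subset of these of size $n^{2g(a,b)}$.

Define the \emph{seed} at time $t$ to consist of the initial value of $y$ and the most recently drawn value of each scratch pair. The state $X_t$ is a function of this seed, for three reasons. A level with no call in progress still holds its most recent draw. A call in progress started from the most recent draw of its level. Each of its completed subcalls has added a secret, whatever was drawn inside that subcall. Going down the stack of calls therefore determines every register.

The seed and the state are both uniform on $\Z_n^{2h+1}$, so this function is a bijection. The seed at time $b$ is obtained from the seed at time $a$ by redrawing $2g(a,b)$ coordinates. This proves the claim.

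\paragraph{Covering.}
Both laws are Markov, and every $\nu$-coherent sequence is $\mu$-coherent. So it suffices to condition on the nearest revealed positions $a<i<b$, where they exist. Consider a value $v$ of positive conditional probability under $\nu$. If both positions exist, \eqref{eq:union} gives
\[
\nu(v\mid x_a,x_b)=n^{-2\min\{g(a,i),\,g(i,b)\}},\qquad
\mu(v\mid x_a,x_b)=n^{-|\Gamma(a,i)\cap\Gamma(i,b)|}.
\]
By \eqref{eq:three}, their ratio is at most $n^3$. If only one of $a$ and $b$ exists, the conditional probabilities are the transition probabilities over that interval, because all one-position marginals are uniform. Again \eqref{eq:three} bounds the ratio by $n^3$. If neither exists, both laws are uniform. This proves (i). \qed

\subsection{Proof of Lemma~\ref{lem:secret}}\label{app:secret}

By fixing its random bits, we may assume that the algorithm is deterministic. We may also assume that $\E[R]<\infty$. Note that $\alpha\ge1$ and $c^\alpha=m$.

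\paragraph{Progress.}
For a set $A$ of leaves, define $\phi_A(I)\in[0,1]$ recursively. A leaf has value $1$ if it lies in $A$, and $0$ otherwise. For an internal node $I$, let $\phi_A(I)$ be the largest of three terms:
\begin{itemize}
\item the \emph{route term}, the maximum over routes of the average of $\phi_A$ on the route's $c$ links;
\item the \emph{crowd term}, the average of the $m$ largest values of $\phi_A$ among all children of $I$;
\item the \emph{partner term}, the maximum of $\min\{\phi_A(J),\phi_A(J')\}$ over partners $J,J'$.
\end{itemize}
The value $\phi_A(I)$ is nondecreasing in $A$, and $\phi_\emptyset=0$. It depends only on $A$ and the tables of $I$ and its descendants.

Let $A$ be the set of leaves read so far. Call $I$ \emph{solved} if $\phi_A(I)=1$. An internal node is solved exactly when its solved children include a whole route, or $m$ nodes, or two partners. Call a node \emph{open} if it or one of its ancestors is solved, and \emph{closed} otherwise.

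The \emph{history} records, after each round, the set of open nodes and all their secrets. Every leaf that has been read is open. Hence the history determines the algorithm's next queries, its decision to stop, and its output.

Fix a history of positive probability. For a closed internal node $I$, let $O_I$ be the set of its open children. These are exactly its solved children, so $|O_I|<m$. A \emph{uniform completion} of $f^I$ keeps the entries of the open links and draws all other entries independently and uniformly. Whether a set of open links is a route depends only on their own secrets. Hence $O_I$ contains no route under any completion. Let $\mathcal E_I$ be the event, depending on $f^I$ alone, that $O_I$ contains no two partners.

\begin{lemma}[Law of the closed secrets]\label{lem:post}
Suppose the root is closed. Given the history, $s_\rt$ is uniform, and the tables $f^I$ of the closed internal nodes are independent. Each is a uniform completion conditioned on $\mathcal E_I$.
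\end{lemma}

\begin{proof}
Let $O$ be the set of open nodes. We first claim that the history occurs if and only if the secrets on $O$ take their recorded values and no node outside $O$ is solved by $A$. Necessity is clear. For sufficiency, note that $O$ contains all descendants of its members. So its secrets determine the progress of its members at every earlier time. By monotonicity, no node outside $O$ was solved earlier. By induction on the rounds, the algorithm therefore makes the recorded queries and the recorded nodes open.

Now fix the secrets on $O$. By induction from the leaves, no node outside $O$ is solved if and only if $\mathcal E_I$ holds for every closed internal $I$. The conditional law of the secrets is thus proportional to
\[
\prod_{I\text{ closed, internal}}\mathbf 1\{\mathcal E_I\}\,\mathbf 1\{\text{every two partners under $I$ have secrets summing to }s_I\},
\]
with the open secrets held fixed.

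Consider one factor, and fix a table $f^I$ that satisfies $\mathcal E_I$. Sum over the secrets of the closed entry and exit children of $I$. A pair of partners with no open member has $n$ solutions, and a pair with one open member has exactly one. No pair has two open members. The number of pairs with one open member is the number of entry and exit children in $O_I$. So the sum depends neither on $s_I$ nor on $f^I$.

Carry out these sums from the deepest closed nodes upward. At each stage, the factors already summed do not depend on the secrets being summed. What remains is a constant times $\prod_I\mathbf 1\{\mathcal E_I\}$, as a function of $s_\rt$ and the closed tables.
\end{proof}

\begin{lemma}[Routes are hard to guess]\label{lem:spread}
Let $I$ be a closed internal node. Under a uniform completion of $f^I$:
\begin{enumerate}
\item[(i)] any given entry child and exit child are partners with probability at most $m/n$;
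\item[(ii)] for any set $H$ of $m$ closed links, the probability that some route contains three members of $H$ is at most $4m^3/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $(i,z)$ for $(I,i,z)$ and $f_i$ for $f_i^I$. The functions $f_1,\dots,f_c$ are independent.

(i) Follow \eqref{eq:feistel} from the given entry child. Whenever $(i,z_i)$ is closed, $z_{i+1}$ is uniform given $z_0,\dots,z_i$. The route contains at least one closed link. So it can reach the given exit child in only two ways. Either some closed link is immediately followed by an open link, or the last link is closed and $z_{c+1}$ takes the prescribed value. These events have probabilities at most $(m-1)/n$ and $1/n$.

(ii) Let $F$ consist of $H$ and the open links, so that $|F|\le2m$. Let $F_i$ be the set of its members with index $i$. Fix $(j,z)\in H$ as the middle one of the three links.

Let $B^+$ be the set of values $z_{j+1}$ for which the recursion, run forward from $(z_j,z_{j+1})=(z,z_{j+1})$, meets $F$ at an index greater than $j$. At most $|F_{j+1}|$ values meet $F$ at index $j+1$. For each other value, the recursion uses only closed links until it meets $F$. So it first meets $F$ at an index $i>j+1$ with probability at most $|F_i|/n$. Summing over the values gives $\E|B^+|\le|F|$.

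Define $B^-$ in the same way from the values $z_{j-1}$, using the backward recursion $z_{i-1}=z_{i+1}-f_i(z_i)$. Then $\E|B^-|\le|F|$.

The set $B^-$ depends only on $f_1,\dots,f_{j-1}$, and $B^+$ only on $f_{j+1},\dots,f_c$. The entry $f_j(z)$ is uniform and independent of both. A route through $(j,z)$ that meets $H$ on both sides exists only if $f_j(z)\in B^+-B^-$. This has probability at most $\E|B^+|\,\E|B^-|/n\le4m^2/n$. Now sum over the $m$ choices of $(j,z)$.
\end{proof}

A set of at most $m$ children contains at most $m^2/4$ pairs of an entry child and an exit child. By (i), it contains two partners with probability at most $m^3/(4n)$. In particular, $\mathcal E_I$ has probability at least $1/2$. Conditioning on it therefore at most doubles any probability.

Suppose the next round enlarges $A$ to $A'$. The set $A'$ is determined by the history. Write $\Delta(I)=\phi_{A'}(I)-\phi_A(I)\ge0$.

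\begin{lemma}[One round of progress]\label{lem:round}
Given the history, every closed internal node $I$ satisfies
\[
\E\,\Delta(I)^\alpha\le(4/c)^\alpha\sum_{J\text{ closed child of }I}\E\,\Delta(J)^\alpha.
\]
\end{lemma}

\begin{proof}
Condition further on the tables of all closed internal nodes strictly below $I$. This fixes $\phi_A(J)$ and $\phi_{A'}(J)$ for every child $J$. By Lemma~\ref{lem:post}, it does not change the law of $f^I$.

Open children are solved, so they have $\Delta(J)=0$. Let $D=\big(\sum_J\Delta(J)^\alpha\big)^{1/\alpha}$, where the sum is over the children of $I$. None of the three terms defining the progress of $I$ can increase by more than $\max_J\Delta(J)$. Hence $\Delta(I)\le D$ always.

Let $H$ be the $m$ closed links with the largest values of $\Delta$. Let $H'$ be the $m$ children with the largest values of $\phi_{A'}$. Break ties by a fixed order, so that both sets are fixed by our conditioning. Call $f^I$ \emph{bad} if some route contains three members of $H$, or if $H'$ contains two partners. By Lemma~\ref{lem:spread} and $n=9m^4$,
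\[
\Pr(\text{bad})\le2\Big(\frac{4m^3}{n}+\frac{m^3}{4n}\Big)\le\frac1m=c^{-\alpha}.
\]
Suppose $f^I$ is not bad. We consider the three terms in turn.
\begin{itemize}
\item A link outside $H$ has $\Delta\le D/m^{1/\alpha}=D/c$, and a route has at most two links in $H$. So the route term increases by at most $(2D+c\cdot D/c)/c=3D/c$.
\item The crowd term increases by at most $\frac1m\sum_{J\in H'}\Delta(J)$. By the power mean inequality, this is at most $D/m^{1/\alpha}=D/c$.
\item Every pair of partners has a member outside $H'$. So the new partner term is at most the new crowd term.
\end{itemize}
Thus $\Delta(I)\le3D/c$ unless $f^I$ is bad. It follows that the conditional expectation of $\Delta(I)^\alpha$ is at most $(3^\alpha+1)c^{-\alpha}D^\alpha\le(4/c)^\alpha D^\alpha$. Averaging over the lower tables completes the proof.
\end{proof}

We can now prove Lemma~\ref{lem:secret}. Suppose the root is closed before some round. At most $W$ leaves have $\Delta=1$, and all others have $\Delta=0$. Applying Lemma~\ref{lem:round} at each of the $h$ levels gives $\E\,\Delta(\rt)^\alpha\le(4/c)^{\alpha h}W$. By Jensen's inequality,
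\[
\E\big[\Delta(\rt)\mid\text{history}\big]\le(4/c)^hW^{1/\alpha}.
\]
This also holds if the root is open, since then $\Delta(\rt)=0$.

The history before a round determines whether that round takes place. Summing over rounds, the expected final progress of the root is at most $\E[R](4/c)^hW^{1/\alpha}$. This bounds the probability that the root is open at the end. If the root is closed at the end, Lemma~\ref{lem:post} shows that the output equals $s_\rt$ with conditional probability at most $1/n$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Take $m=\lfloor\kappa^{1/12}/\sqrt3\rfloor$, and let $h\ge1$ be the largest integer with $(c+2)^h<L$. Since $\kappa^{1/24}\ge c>2\sqrt3$,
\[
m\ge\frac{\kappa^{1/12}}{2\sqrt3}\ge\kappa^{1/24}\ge c,\qquad n^3=729m^{12}\le\kappa.
\]
The family consists of the walks of Definition~\ref{def:walk} for all outcomes of the secrets. By Lemma~\ref{lem:cover}(i), the denoiser is $\kappa$-covering. Each layer has $n^{2h+1}\le\kappa^h\le L^{\log\kappa/\log c}$ states.

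Run the sampler on a random member of the family. Denoiser queries can be answered without the secrets. By Lemma~\ref{lem:cover}(ii) and (iii), we obtain an algorithm that reads at most $W$ leaves per round and finds $s_\rt$ with probability at least $1/2$. Lemma~\ref{lem:secret} gives
\[
\E[R]\ge\tfrac13\,(c/4)^h\,W^{-\log c/\log m}.
\]
For $c\ge4$ we have $c/4\ge(c+2)/6$. Also $(c+2)^h\ge L/(c+2)$, $6^h\le L^{\log6/\log c}$ and $\log m\ge\frac1{24}\log\kappa$. Substituting gives the stated bound on average over the family, and hence for some member. \qed

\section{Deferred proofs from Sections~\ref{sec:upper} and~\ref{sec:impl}}\label{app:upper}

Let $Q$ be the law of the proposal tree. Expanding the sums in \eqref{eq:weights} gives
\begin{equation}\label{eq:expand}
Z(T)=\frac1{|\Sigma|}\sum_{\sigma\in\Sigma}\frac{\nu(x^\sigma)}{q(x^\sigma)}.
\end{equation}
When $Z(T)>0$, selection by weight picks $\sigma$ with probability $S(\sigma\mid T)$ proportional to its term in this sum. For each fixed $\sigma$, the sequence $x^\sigma$ has law $q$ under $Q$.

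\begin{proof}[Proof of Lemma~\ref{lem:exact}]
The probability $Q(T)$ is a product with one factor for each draw. Planting along $\sigma$ replaces $L$ of these factors, whose product is $q(x^\sigma)$, by $\nu(x^\sigma)$. Since $q>0$ on coherent sequences, a planted pair $(T,\sigma)$ has law
\begin{equation}\label{eq:planted}
Q(T)\,\frac{\nu(x^\sigma)}{|\Sigma|\,q(x^\sigma)}=Q(T)\,Z(T)\,S(\sigma\mid T).
\end{equation}
Under this law, $x^\sigma\sim\nu$ by construction. Summing \eqref{eq:planted} gives $\E_QZ=1$, and hence $\E_Q(Z-1)_+=\E_Q(1-Z)_+=\rho$.

Step~1 returns the pair $(T,\sigma)$ with probability $Q(T)\min\{1,Z(T)\}S(\sigma\mid T)$. In step~2, each planted tree is accepted with probability $\rho$, and the first accepted pair has law $Q(T)(Z(T)-1)_+S(\sigma\mid T)/\rho$. Step~2 is reached with probability $\rho$. The two contributions add up to \eqref{eq:planted}, so the output has law $\nu$.

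Step~1 takes $d+2$ rounds, and each repetition of step~2 takes $L+d+2$ rounds. If $\rho>0$, a repetition succeeds with probability $1-(1-\rho)^L\ge\rho L/(1+\rho L)$. The expected number of repetitions is therefore at most $\rho\,(1+1/(\rho L))=\rho+1/L$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:accept}]
Let $P^*_t$ be the kernels of $\nu^*$. Define weights $Z'$ on the same tree by \eqref{eq:weights}, with two changes. First, use $P^*$ in place of $P$. Second, drop the term of a midpoint $z$ of $\gamma=(a,x;b,x')$ unless
\begin{equation}\label{eq:keep}
P^*_{a,i}(x,z)\,P^*_{i,b}(z,x')\le\kappa\,p_\gamma(z)\,P^*_{a,b}(x,x'),
\end{equation}
and drop the term of an endpoint $e$ unless $P^*_{0,L}(x_0,e)\le\kappa\,p_L(e\mid X_0=x_0)$. Then $Z'(T)$ is given by \eqref{eq:expand} with $\nu$ replaced by $\nu'(x):=\nu^*(x)\mathbf 1\{x\text{ is covered}\}$. Since $\nu'(x)>0$ implies $q(x)>0$, we have $\E Z'(T)=1-\delta$.

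Fix a gap $\gamma$ and write $\pi=P^*_{a,b}(x,x')$. We show by induction on $b-a$ that
\begin{equation}\label{eq:moments}
\E Z'(\gamma)\le\pi,\qquad\E Z'(\gamma)^2\le2\pi^2.
\end{equation}
For $b-a=1$ this is immediate. Otherwise, $Z'(\gamma)$ is an average of $N$ independent copies of a term $Y$. Put $\pi_z=P^*_{a,i}(x,z)P^*_{i,b}(z,x')$, so that $\sum_z\pi_z=\pi$. Given the midpoint, the two half-gaps are expanded independently. The induction hypothesis and \eqref{eq:keep} give
\[
\E Y\le\sum_z\pi_z=\pi,\qquad
\E Y^2\le\sum_{z\text{ kept},\ p_\gamma(z)>0}\frac{4\pi_z^2}{p_\gamma(z)}\le4\kappa\pi\sum_z\pi_z=4\kappa\pi^2.
\]
Therefore
\[
\E Z'(\gamma)^2=\Big(1-\frac1N\Big)(\E Y)^2+\frac{\E Y^2}{N}\le\Big(1+\frac{4\kappa-1}{N}\Big)\pi^2\le2\pi^2,
\]
which proves \eqref{eq:moments}.

The same calculation shows that each of the $M$ independent endpoint terms of $Z'(T)$ has second moment at most $2\kappa$. So $\operatorname{Var}Z'(T)\le2\kappa/M\le1/L^2$, and
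\[
\E(1-Z'(T))_+\le\delta+\tfrac12\,\E\big|Z'(T)-\E Z'(T)\big|\le\delta+\frac1{2L}.
\]
Finally, \eqref{eq:expand} and $x^\sigma\sim q$ give
\[
\E\big(Z'(T)-Z(T)\big)_+\le\sum_x\big(\nu'(x)-\nu(x)\big)_+\le\TV(\nu,\nu^*).
\]
The lemma follows from $(1-Z)_+\le(1-Z')_++(Z'-Z)_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Under Assumption~\ref{ass}, every coherent sequence has $q>0$ and is covered with respect to $\nu^*=\nu$. Lemma~\ref{lem:accept} gives $\rho\le1/(2L)$. By Lemma~\ref{lem:exact}, the output is exact. Since $d+2\le3L/2$ for $L\ge2$, the expected number of rounds is at most $d+2+\frac52\cdot\frac32<d+6$.

In any one round, a tree makes queries for at most $L$ intervals of positions, and it contains at most $MN^d$ gaps on each interval. At most $L$ trees are built at once. The batch size is therefore at most
\[
L^2MN^d=L^4N^{d+1}\le L^4(4\kappa)^{2+\log L}=16\kappa^2L^{6+\log\kappa}.\qedhere
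\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bridge}]
Expand $M'=\lceil\varepsilon^{-2}\rceil$ independent copies of the gap $\gamma=(1,x_1;L,x_L)$, and select by weight among them. If all weights vanish, output any sequence. This takes at most $d+1$ rounds, with the stated batch size.

Let $\bar Z$ be the average weight of the copies, divided by $P_{1,L}(x_1,x_L)$. The algorithm does not need to know this divisor. Under Assumption~\ref{ass}, the truncation \eqref{eq:keep} with $\nu^*=\nu$ removes no bridge of positive probability, so $Z'(\gamma)=Z(\gamma)$. The expansion \eqref{eq:expand} for the bridge law gives $\E\bar Z=1$, and \eqref{eq:moments} gives $\operatorname{Var}\bar Z\le1/M'$.

Let $Q'$ be the joint law of the expanded copies. As in \eqref{eq:planted}, selection by weight would return an exact bridge if they had law $Q'\bar Z$. The total variation error is thus at most $\TV(Q',Q'\bar Z)=\frac12\E|\bar Z-1|\le\varepsilon$.
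\end{proof}

\end{document}
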